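# Mixtures of $g$ Affinely Independent Regressions with Conditionally Symmetric, Nearly Laplace Errors Have Minimax Rate $n^{-1/g}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation regression tolerates symmetric departures from the Laplace law, even when they vary with the covariates. We ask how much of this robustness any method can keep in a mixture of $g\ge2$ regressions. We fix $g$ and the dimension $p$, and assume that the covariate density has a Gaussian upper bound and is bounded below on a ball. The parameters range over a compact set on which the coefficient vectors are affinely independent. If each conditional error law is symmetric and within a small known total variation distance $\varepsilon$ of a Laplace law, the minimax rate for the coefficients is $\max\{n^{-1/2},\varepsilon^{1-2/g}n^{-1/g}\}$. For Gaussian covariates and affinely independent slopes, the rate over all conditionally symmetric errors with a given bound on a conditional moment is $n^{-1/g}$. These rates are also the signal thresholds for variable selection. In contrast, the Laplace likelihood with a vanishing penalty can have a bias of order $\varepsilon$. For bounded covariates and $g\ge p+3$, almost every coefficient configuration fails to be identifiable when $\varepsilon>0$.

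**Keywords:** Robust Mixture Regression, Laplace Distribution, Symmetric Contamination, Minimax Rate, Variable Selection

## 1. Introduction

Mixtures of regressions describe a population in which several linear relations hold side by side [1]. To limit the effect of large residuals, Song, Yao and Xing [2] gave the components Laplace errors. Wang and Ye [3] added an adaptive sparse group Lasso penalty, in the manner of Khalili and Chen [4]. They stated an oracle property under the Laplace model and tested the method under three other symmetric error laws. Recent work treats selection with too many components [5] and other robust likelihoods [6].

Two lines of research concern errors outside the fitted family. The first shows that mixture likelihoods can be biased [7] or can break down [8]. The second treats the error law as unknown. Location mixtures with one common symmetric density were studied in [9] [10] [11], and regressions with errors independent of the covariates in [12]. Oh, Lachos and Seo [13] proved consistency when the errors are unknown scale mixtures of normal laws. Closest to our setting, Butucea, Ngueyep Tzoumpe and Vandekerkhove [14] considered two components sharing a symmetric density that varies smoothly with the covariates.

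However, a single Laplace regression needs none of this structure. It is $\sqrt n$-consistent whenever the conditional error density is symmetric and bounded below near zero. In particular, the symmetric contamination of Huber [15] does not change its rate. **Can any estimator do the same for a mixture?**

The answer is yes for two components and no for three or more. Under conditions A1 and A2 below, which include affine independence of the coefficient vectors, small symmetric contamination of known size $\varepsilon$ gives the minimax rate

$$\max\{n^{-1/2},\ \varepsilon^{1-2/g}n^{-1/g}\}.$$

The contamination may depend on the component and on the covariates. For fixed $\varepsilon>0$, the rate is $n^{-1/2}$ with two components, as in the simulations of [3], and $n^{-1/4}$ with four, as in its data analysis. General minimum distance theory [16] guarantees only $n^{-1/2}+\varepsilon$, which does not tend to zero. We know of no earlier rate in this model.

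The exponent has an arithmetic source. The information that survives contamination lies near covariate values where the gaps between the regression functions have rational ratios. Each such set has codimension $g-2$. Identification from thin sets is familiar in econometrics [17], although here the sets depend on the unknown coefficients. The use of Fourier transforms to exploit symmetry comes from [11] [14]. Our lower bound borrows the classical treatment of difference equations with small divisors.

Section 2 describes the model and the estimator. Section 3 proves the bias of the Laplace fit and the minimax rates. Section 4 treats variable selection and mixtures with many components, and Section 5 concludes.

## 2. Model Overview

### 2.1. Laplace Mixtures and Symmetric Mixtures

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $p\ge1$. Put $z=(1,x^{T})^{T}$, $\theta_j=(\alpha_j,\beta_j^{T})^{T}$ and $\varphi_b(s)=e^{-|s|/b}/(2b)$. With $b_j=\sigma_j/\sqrt2$, the model of [3] is

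$$f_\Psi(y\mid x)=\sum_{j=1}^g\pi_j\varphi_{b_j}(y-z^{T}\theta_j),\qquad \Psi=(\pi_j,\theta_j,b_j)_{j\le g}.\tag{1}$$

Weights and scales are always positive. The model is fitted by maximizing

$$F_n(\Psi)=\sum_{i=1}^n\log f_\Psi(y_i\mid x_i)-n\sum_j\pi_j\Big(\sum_m\lambda_{jm1}|\beta_{jm}|+\sum_k\lambda_{jk2}|\beta_j^{[k]}|\Big),\tag{2}$$

where $\beta_j^{[k]}$ is the $k$th group of coefficients and $|\cdot|$ is the Euclidean norm.

A *symmetric mixture* is a model

$$y=z^{T}\theta_Z+\xi,\qquad P(Z=j\mid x)=\pi_j,\qquad \xi\mid(x,Z=j)\sim H_j(\cdot\mid x),\tag{3}$$

in which every $H_j(\cdot\mid x)$ is symmetric about zero. We call $\theta=(\theta_1,\dots,\theta_g)$ *affinely independent* if $\theta_2-\theta_1,\dots,\theta_g-\theta_1$ are linearly independent. This holds for almost every $\theta$ when $g\le p+2$.

Write $\|\theta\|=\max_j|\theta_j|$, and let $d$ denote distance between parameters after the best relabeling. Expectations and sample means are written $P\psi$ and $\mathbb P_n\psi$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on $\varepsilon$, or on the member of the class under study.

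### 2.2. Resonant Covariate Values

Let $\Delta_j=z^{T}(\theta_j-\theta_1)$. If $t\Delta_j\in\pi\mathbb Z$ for every $j$, then $\sin(t(y-z^{T}\theta_1))$ is odd about all $g$ centers. Its conditional mean under (3) is then zero, whatever the error laws are.

To use nearby covariate values as well, take an integer vector $k=(0,k_2,\dots,k_g)$ with $k_2\ge1$ and a ball $V$. Define

$$t=\frac{\pi k_2}{\Delta_2},\qquad \omega_j=t\Delta_j-\pi k_j,\qquad W_{V,k}(\theta,\delta)=\{x\in V:\max_j|\omega_j|\le\delta\}.\tag{4}$$

Since $\omega_1=\omega_2=0$, the window $W_{V,k}$ imposes $g-2$ constraints.

**Lemma 1.** *Let $B\subset\mathbb R^p$ be a ball.*

*1) There are $c_0>0$ and open balls $B_1,\dots,B_{gp+1}\subset B$ with the following property. For any $v_1,\dots,v_g\in\mathbb R^{p+1}$, some $B_l$ satisfies $|z^{T}v_j|\ge c_0|v_j|$ for all $x\in B_l$ and all $j$.*

*2) For each affinely independent $\theta^*$ there are $r,\delta_0,T>0$ and a finite set $\mathcal I$ of pairs $(V,k)$ with $V\subset B$, depending only on $\theta^*$ and $B$, such that:*

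- *for every $l$ and every choice of parities of $k_2,\dots,k_g$, some pair has these parities and $V\subset B_l$;*
- *if $\|\theta-\theta^*\|\le r$ and $0<\delta\le\delta_0$, then $T^{-1}\le|t|\le T$ on $V$, and the volume of $W_{V,k}(\theta,\delta)$ is between $c\delta^{g-2}$ and $C\delta^{g-2}$;*
- *$\delta_0+2rT\sup_B|z|\le1$.*

*Proof.* Choose $gp+1$ interior points of $B$, any $p+1$ of which are affinely independent. For small $c_0$, any vector $v$ violates $|z^{T}v|\ge2c_0|v|$ at no more than $p$ of them. Thus one point works for all the $v_j$. Small balls of radius at most $c_0$ around the points give part 1).

At $\theta^*$, the linear map $z\mapsto(\Delta_2,\dots,\Delta_g)$ on $\mathbb R^{p+1}$ is onto. Hence $z\mapsto(\Delta_j/\Delta_2)_{j\ge3}$ is a submersion where $\Delta_2\ne0$. It is constant along rays, so it is also a submersion as a function of $x$, and its image of $B_l\cap\{\Delta_2\ne0\}$ is open. The points $(k_j/k_2)_{j\ge3}$ with prescribed parities are dense. We can therefore find $k$ and $x^*\in B_l$ at which $\Delta_2\ne0$ and all $\omega_j$ vanish.

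Near $(x^*,\theta^*)$, the functions $\omega_3,\dots,\omega_g$, together with $\theta$ and $p-g+2$ suitable coordinates of $x$, form a smooth coordinate system. This gives the bounds on $t$ and on the volume, for a small ball $V$ around $x^*$ and small $r,\delta_0$. Decreasing $r$ and $\delta_0$ gives the last assertion. ∎

### 2.3. The Resonance Estimator

For a symmetric mixture define

$$a_j(t,x)=\pi_j\int\cos(ts)\,H_j(ds\mid x).$$

The procedure takes a center $\theta^*$, a level $\varepsilon\in[0,1]$, and approximations $\tilde a_j(t)\in[0,1]$ to these functions. Pilot estimators supplying the center and the approximations are given in the proof of Theorem 3.

1) Set
$$\bar\varepsilon=\max(\varepsilon,n^{-1/2}),\qquad r_n=\bar\varepsilon^{\,1-2/g}n^{-1/g},\qquad \delta=\delta_0(n\bar\varepsilon^2)^{-1/g}.\tag{5}$$

2) Choose a maximal $r_n$-separated subset $\mathcal N$ of $\{\theta:\|\theta-\theta^*\|\le r\}$.

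3) For $\theta\in\mathcal N$ and $(V,k)\in\mathcal I$, form
$$\psi_{V,k,\theta}=1_{W_{V,k}(\theta,\delta)}(x)\Big[\sin\big(t(y-z^{T}\theta_1)\big)-\sum_j(-1)^{k_j}\tilde a_j(t)\sin\omega_j\Big].\tag{6}$$

4) Let $\hat\theta$ minimize $\max_{\mathcal I}|\mathbb P_n\psi_{V,k,\theta}|$ over $\mathcal N$.

## 3. Asymptotic Properties

We use the following conditions.

**A1.** The numbers $p$ and $g\ge2$ are fixed and known. The covariate has a fixed density that is at most $C\exp(-c|x|^2)$ and is bounded away from zero on a ball $B$.

**A2.** The parameter set $K$ is compact, is closed under relabeling and has nonempty interior. Every $\Psi\in K$ has affinely independent $\theta$.

**A3.** The covariate density is bounded away from zero on every ball, and the slopes $\beta_1,\dots,\beta_g$ are affinely independent throughout $K$.

Nondegenerate Gaussian covariates meet the design requirements of A1 and A3. We consider two classes of symmetric mixtures, with weights and coefficients taken from some $\Psi\in K$.

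- In $\mathcal P_\varepsilon$, every $H_j(\cdot\mid x)$ is within total variation distance $\varepsilon$ of $\varphi_{b_j}$.
- In $\mathcal S_{\kappa,M}$, we require only that $\int|s|^\kappa H_j(ds\mid x)\le M$ for all $j$ and $x$.

A sequence $r_n$ is the *minimax rate* of a class if two things hold. Some estimator has $d(\hat\theta,\theta)=O_p(r_n)$ uniformly over the class. Also, for large $n$, every estimator has $P\{d(\hat\theta,\theta)\ge cr_n\}\ge c$ at some member. Estimators may use the constants that define the class.

### 3.1. Bias of the Penalized Laplace Likelihood

**Lemma 2.** *Assume A1. On a compact set of parameters with distinct $\theta_j$, the Fisher information of (1) is positive definite. Moreover, the joint distribution functions of $(x,y)$ under $\Psi$ and $\Psi'$ differ by at least $c\,d(\Psi,\Psi')$ in supremum norm.*

*Proof.* For almost every $x$, the centers $z^{T}\theta_j$ are distinct. The function $f_\Psi(\cdot\mid x)$ is smooth away from them. At the $j$th center, its first and third derivatives jump by $-\pi_j/b_j^2$ and $-\pi_j/b_j^4$. It therefore determines the centers, weights and scales. If $\Psi$ and $\Psi'$ give the same law, one matching of components works on a set of $x$ of positive measure, so $d(\Psi,\Psi')=0$.

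Let $a$ be a direction in parameter space, with $\theta_j$-block $a^{(j)}$. At the $j$th center, $a^{T}\nabla_\Psi f_\Psi$ jumps by

$$\pi_jz^{T}a^{(j)}/b_j^2.\tag{7}$$

If $a^{T}\nabla_\Psi f_\Psi=0$ almost everywhere, every $a^{(j)}$ is thus zero. The jumps of the derivatives then show that $\pi_j/b_j^2$ and $\pi_j/b_j^4$ have derivative zero along $a$. Hence $a=0$, and the information is positive definite.

Suppose that the distance bound fails along a sequence of pairs. After relabeling and passing to a subsequence, the pairs have a common limit $\Psi$, and their normalized differences tend to a unit vector $a$. The joint distribution function is continuously differentiable in $\Psi$, so its derivative along $a$ vanishes identically. This gives $a^{T}\nabla_\Psi f_\Psi=0$ almost everywhere, a contradiction. ∎

**Theorem 1.** *Assume A1. Let $\Psi^0$ have distinct $\theta_j^0$, and fix any coordinate $\beta_{jm}$. There are a neighborhood $U$ of $\Psi^0$ and $c_1>0$ such that, for every sufficiently small fixed $\varepsilon>0$, some symmetric mixture $Q_\varepsilon$ has the following properties.*

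*1) It has the weights and coefficients of $\Psi^0$, and its error densities lie between $(1-\varepsilon)\varphi_{b_l}$ and $(1+\varepsilon)\varphi_{b_l}$.*

*2) If the data follow $Q_\varepsilon$ and all penalty levels in (2) tend to zero in probability, then with probability tending to one every local maximizer of $F_n$ in $U$ satisfies $\hat\beta_{jm}>\beta^0_{jm}+c_1\varepsilon$.*

In particular, an irrelevant covariate can be selected with probability tending to one.

*Proof.* Let $\ell_\Psi=\nabla_\Psi\log f_\Psi$, with $\operatorname{sgn}0=0$. Near $\Psi^0$ it is bounded by $C(1+|x|+|y|)$. Let $I$ be the information at $\Psi^0$, and let $a$ be the column of $I^{-1}$ indexed by $\beta_{jm}$. Put $\phi=a^{T}\ell_{\Psi^0}$ and $\mu_l=z^{T}\theta_l^0$. The block $a^{(j)}$ contains a diagonal entry of $I^{-1}$ and is nonzero. By (7), the set of jumps of $\phi(x,\cdot)$ is finite and nonempty for almost every $x$.

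Let $\phi_l(s,x)$ be the even part of $s\mapsto\phi(x,\mu_l+s)$, centered under $\varphi_{b_l}$. If both $\phi_1$ and $\phi_2$ vanished almost everywhere, then

$$\phi(x,y+2\mu_2-2\mu_1)-\phi(x,y)$$

would be almost everywhere constant in $y$. The set of jumps would be invariant under a nonzero translation, which is impossible. So some $\phi_l$ is nonzero.

Let $k(s,x)$ be $\frac12\operatorname{sgn}\phi_l(s,x)$, centered under $\varphi_{b_l}$. It is even in $s$ and bounded by one. Define $Q_\varepsilon$ by replacing $\varphi_{b_l}$ with $(1+\varepsilon k)\varphi_{b_l}$. Then $Q_\varepsilon\ell_\Psi=Q_0\ell_\Psi+\varepsilon G(\Psi)$, where $G$ is continuous and

$$a^{T}G(\Psi^0)=\frac{\pi_l}{2}E\int|\phi_l(s,x)|\varphi_{b_l}(s)\,ds=:2c_1>0.$$

Since $\int\ell_\Psi f_\Psi\,dy=0$, dominated convergence gives

$$Q_0\ell_\Psi=-E\int\ell_\Psi(f_\Psi-f_{\Psi^0})\,dy=-I(\Psi-\Psi^0)+o(|\Psi-\Psi^0|).$$

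In a small compact neighborhood $U$, every zero of $Q_\varepsilon\ell_\Psi$ is therefore within $C\varepsilon$ of $\Psi^0$, and satisfies $\Psi-\Psi^0=\varepsilon I^{-1}G(\Psi^0)+o(\varepsilon)$. For small fixed $\varepsilon$, the continuous function $|Q_\varepsilon\ell_\Psi|$ is thus bounded away from zero on

$$U'=\{\Psi\in U:\beta_{jm}\le\beta_{jm}^0+c_1\varepsilon\}.$$

The scores obey a uniform law of large numbers on $U$, because they have an integrable envelope and are almost surely continuous at each fixed $\Psi$. Almost surely no regression hyperplane contains more than $p+1$ observations. At a local maximizer, the one-sided derivatives therefore give

$$|\mathbb P_n\ell_\Psi|\le C\max_i|z_i|/n+C\max\{\lambda_{jm1},\lambda_{jk2}\}=o_p(1),$$

where the last maximum is over all penalty levels. Hence, with probability tending to one, no local maximizer lies in $U'$. ∎

### 3.2. Indistinguishable Mixtures

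The next lemma writes a perturbation of a mixture density as a sum of symmetric pieces, apart from frequencies that we choose to leave out.

**Lemma 3.** *Let $\mu_1=0$ and $\Delta=\max_{j\le g}|\mu_j|>0$. Let $u$ be continuous with total variation at most $A$, and suppose that $|u(y)|\le Ae^{-|y|}$ and $\int u=\int yu=0$. For integers $q\ge1$ put*

$$t_q=\frac{q\pi}{\Delta},\qquad \delta_q=\max_j|\sin(t_q\mu_j)|,\qquad c_q=\frac1\Delta\int u(y)\sin(t_qy)\,dy.$$

*Then $|c_q|\le A/q$. If $J\subset\{q:\delta_q>0\}$ and $S=\sum_{q\in J}|c_q|/\delta_q<\infty$, then*

$$u(y)=\sum_jw_j(y-\mu_j)+\rho(y),$$

*where each $w_j$ is even with integral zero, $\rho$ vanishes outside $[-2\Delta,2\Delta]$, and*

$$|w_j(s)|\le2e^{4\Delta}(1+\Delta^{-1})(A+S)e^{-|s|},\qquad \int\rho^2\le\Delta\sum_{q\notin J}c_q^2.\tag{8}$$

*Proof.* Integration by parts bounds $c_q$. After relabeling and reflection, assume that $\mu_2=\Delta$. Write $\Pi u(y)=\sum_{k\in\mathbb Z}u(y+2k\Delta)$. This periodic function has mean zero and oscillation at most $A$, so $|\Pi u|\le A$. Its odd part has sine coefficients $c_q$.

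Let $\Lambda(y)=(1-|y|/(2\Delta))_+$. Direct calculation gives $\Pi\Lambda=1$ and $\Pi(y\Lambda)=0$. Consequently, if $\phi$ is bounded and $2\Delta$-periodic with mean zero, then

$$\Pi(\Lambda\phi)=\phi,\qquad \int\Lambda\phi=\int y\Lambda\phi=0.\tag{9}$$

For $q\in J$, let $j(q)$ be the first index attaining $\delta_q$. Necessarily $j(q)\ge3$. Define

$$w_j(s)=\Lambda(s)\sum_{q\in J:\,j(q)=j}\frac{c_q\cos(t_qs)}{\sin(t_q\mu_j)}\quad(j\ge3),$$

$$\rho(y)=\Lambda(y)\Big[(\Pi u)_{\rm odd}(y)-\sum_{q\in J}c_q\sin(t_qy)\Big].$$

These $w_j$ are even, have integral zero, and have supremum norms summing to at most $S$. Also $|\rho|\le A+S$. Parseval's identity and $\Lambda^2\le\Lambda$ give the bound on $\int\rho^2$.

Put $u_1=u-\sum_{j\ge3}w_j(\cdot-\mu_j)-\rho$. The odd part of $\cos(t_q(y-\mu_j))$ is $\sin(t_q\mu_j)\sin(t_qy)$. By (9), $\Pi u_1$ is therefore even, and $\int u_1=\int yu_1=0$. Moreover $|u_1(y)|\le A'e^{-|y|}$ with $A'=2e^{3\Delta}(A+S)$.

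The odd function $u_2(y)=u_1(y)-u_1(-y)$ has $\Pi u_2=0$. Set

$$w_2(s)=\sum_{k\ge0}u_2(s+(2k+1)\Delta),\qquad w_1(y)=u_1(y)-w_2(y-\Delta).$$

Then $w_2(s)-w_2(-s)=\Pi u_2(s+\Delta)=0$, so $w_2$ is even. Telescoping gives

$$w_2(y-\Delta)-w_2(y+\Delta)=u_2(y),$$

so $w_1$ is even too. Multiplying this identity by $y$ and integrating gives $\int w_2=0$, and hence $\int w_1=0$. Finally, summing a geometric series for $s\ge0$ gives $|w_2(s)|\le A'e^{-|s|}/\sinh\Delta$. The bounds (8) follow. ∎

**Theorem 2.** *Assume A1. Let $\Psi^0$ have affinely independent $\theta^0$, and let $v=(v_1,\dots,v_g)$ satisfy $\sum_j\pi_jv_j=0$. There are $C,\eta_0>0$ with the following property. For all $\varepsilon\in[0,1]$ and $0<\eta\le\eta_0$, there are symmetric mixtures $P_0,P_1$ with weights $\pi_j$, coefficients $\theta^0$ and $\theta^0+\eta v$, and error densities at least $(1-\varepsilon)\varphi_{b_j}$, such that*

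$$\chi^2(P_1,P_0)\le C\eta^2\min(1,\eta/\varepsilon)^{g-2}.\tag{10}$$

*If the scales are equal, then $P_0$ is exactly the Laplace model (1), and the error densities of $P_1$ are at most $(1+\varepsilon)\varphi_{b_j}$.*

*Proof.* We read $\eta/0$ as $\infty$. Choose units in which $\max_jb_j=1$, and let $P_0$ have error densities

$$h_j=(1-\varepsilon/2)\varphi_{b_j}+(\varepsilon/2)\varphi_1.\tag{11}$$

Write $f_0$ for its conditional density, and put $\theta=\theta^0+\eta v$. For fixed $x$ consider

$$u(y)=f_0(y\mid x)-\sum_j\pi_jh_j(y-z^{T}\theta_j).$$

Its integral is zero. Its first moment is zero because $\sum_j\pi_jv_j=0$. Measure $y$ from $z^{T}\theta_1$, so that the centers are $\mu_j=z^{T}(\theta_j-\theta_1)$. Almost surely $0<\Delta\le C(1+|x|)$. The derivatives $h_j'$ have bounded variation and satisfy $|h_j'(s)|\le Ce^{-|s|}$. Hence Lemma 3 applies with $A=\eta e^{C(1+|x|)}$.

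For a large constant $C_1$, put

$$\tau(x)=\frac\eta\varepsilon e^{C_1(1+|x|)}(1+\Delta^{-1}).$$

If $\tau>1$, take $w_j=0$ and $\rho=u$. Otherwise apply Lemma 3 with $J=\{q:\delta_q\ge\tau q^{1/g}\}$. In this case

$$A+S\le A+\frac A\tau\sum_qq^{-1-1/g}\le\frac{(g+2)A}{\tau}.$$

For large $C_1$, (8) now gives $|w_j|\le\pi_j(\varepsilon/2)\varphi_1$.

Let $P_1$ have coefficients $\theta$ and error densities $h_j+w_j/\pi_j$. These are symmetric probability densities, measurable in $x$, and they satisfy the stated bounds. The conditional density of $P_1$ is $f_0-\rho$.

A component with $b_j=1$ gives $f_0\ge e^{-C(1+|x|)}e^{-|y|}$. In both cases, therefore,

$$\int\frac{\rho^2}{f_0}\,dy\le\eta^2e^{C(1+|x|)}\sum_{q\ge1}q^{-2}\,1\{\delta_q<\tau q^{1/g}\}.\tag{12}$$

Bounding the indicators by one gives $\chi^2\le C\eta^2$.

For the sharper bound we claim that, for integers $N,q\ge1$ and all $s>0$,

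$$P\{N-1\le|x|<N,\ \delta_q\le s(1+\Delta^{-1})\}\le Ce^{-cN^2}s^{g-2}.\tag{13}$$

Let $\zeta$ be uniform on $[1,2]$ and independent of $x$. On the given shell, the vector $\zeta z$ has norm at most $CN$ and density at most $Ce^{-cN^2}$. The linear map taking it to $D=\zeta(\mu_2,\dots,\mu_g)$ is onto, with singular values bounded below for small $\eta_0$. Thus $D$, restricted to the shell, has density at most $CN^{p+1}e^{-cN^2}$ and norm at most $CN$.

Fix the coordinate of $D$ with largest absolute value, say $R$. Scaling does not change $\delta_q$, and $\Delta\ge R/2$. On the event in (13), each of the other $g-2$ coordinates belongs to

$$\{a\in[-R,R]:|\sin(q\pi a/R)|\le s(1+2/R)\}.$$

This set has length at most $2s(R+2)$, whatever $q$ is. Integrating over $R\le CN$ and absorbing powers of $N$ into the exponential proves (13).

Apply (13) to (12) on each shell and sum. We obtain

$$\chi^2(P_1,P_0)\le C\eta^2(\eta/\varepsilon)^{g-2}\sum_Ne^{CN-cN^2}\sum_qq^{-1-2/g}.$$

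Both series converge, which proves (10). ∎

### 3.3. The Minimax Rates

**Lemma 4.** *Suppose that the covariate density is bounded above and away from zero on $B$. Let the data follow a symmetric mixture with $\|\theta^0-\theta^*\|\le r$. Suppose that, for some $a_0>0$ and $L\ge1$,*

$$a_j(t,x)\ge a_0,\qquad |a_j(t,x)-\tilde a_j(t)|\le L\bar\varepsilon\qquad(x\in B,\ |t|\le T).$$

*Then the resonance estimator satisfies*

$$P\{\|\hat\theta-\theta^0\|\ge\lambda r_n\}\le Ce^{-c\lambda}\qquad\text{for }\lambda\ge CL,$$

*with constants independent of $L$.*

*Proof.* The choices (5) give

$$\bar\varepsilon\delta=\delta_0r_n,\qquad n\delta^{g-2}r_n^2=\delta_0^{g-2}.\tag{14}$$

For a candidate $\theta$, put $v=\theta^0-\theta$. By symmetry, the conditional mean of (6) on its window is

$$\sum_j(-1)^{k_j}\big[a_j\sin(\omega_j+tz^{T}v_j)-\tilde a_j\sin\omega_j\big].$$

By the mean value theorem and Lemma 1, this equals

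$$t\sum_j(-1)^{k_j}a_j\cos(\zeta_j)\,z^{T}v_j+O(Lr_n),\qquad|\zeta_j|\le1.\tag{15}$$

Choose a ball $B_l$ for $v$ by Lemma 1. Each $z^{T}v_j$ has constant sign on it, so we can choose the parities of $k$ to make all nonzero terms of the sum agree in sign. The sign of $t$ is also constant on $V$. Integrating (15) over the windows gives

$$\delta^{g-2}(c\|v\|-CLr_n)\le\max_{\mathcal I}|P\psi_{V,k,\theta}|\le C\delta^{g-2}(\|v\|+Lr_n).\tag{16}$$

Each $\psi$ is bounded and has second moment at most $C\delta^{g-2}$. Bernstein's inequality, (14) and $r_n\le1$ imply, for $s\ge1$,

$$P\{|(\mathbb P_n-P)\psi|>sr_n\delta^{g-2}\}\le2e^{-cs}.\tag{17}$$

Some $\theta^\circ\in\mathcal N$ lies within $r_n$ of $\theta^0$. Suppose that a point $\theta$ with $\|v\|\ge\lambda r_n$ is selected, where $\lambda\ge CL$. By (16), either a statistic at $\theta^\circ$ deviates from its mean by $c\lambda r_n\delta^{g-2}$, or a statistic at $\theta$ deviates by $c\|v\|\delta^{g-2}$.

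At most $CN^{g(p+1)}$ points of $\mathcal N$ satisfy $Nr_n\le\|v\|<(N+1)r_n$. Summing (17) over these points and over $N\ge\lfloor\lambda\rfloor$ proves the lemma. ∎

**Theorem 3.** *Assume A1 and A2.*

*1) There is $\varepsilon_0>0$ such that, for every sequence $\varepsilon=\varepsilon_n\in[0,\varepsilon_0]$, the minimax rate over $\mathcal P_\varepsilon$ is*
$$r_n=\max\{n^{-1/2},\ \varepsilon^{1-2/g}n^{-1/g}\}.$$

*2) If A3 also holds, then for all $\kappa,M>0$ the minimax rate over $\mathcal S_{\kappa,M}$ is $n^{-1/g}$.*

*Proof. Lower bounds.* Apply Theorem 2 at an interior point of $K$, with $v\ne0$ and $\eta=r_n$. For large $n$, both laws belong to $\mathcal P_\varepsilon$ and their coefficients are at distance $r_n\|v\|$. By (10),

$$\mathrm{KL}(P_1^n,P_0^n)\le n\chi^2(P_1,P_0)\le C.$$

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [18, Chapter 2]. This proves the lower bound in 1). For 2), use $\varepsilon=1$ and equal scales $b$ so small that $2\int|s|^\kappa\varphi_b(s)\,ds\le M$.

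*Upper bound in 1).* Cover the possible values of $\theta$ by finitely many open balls with centers $\theta^*$ and radii $r(\theta^*)/2$, where $r(\theta^*)$ comes from Lemma 1. Let $r_0$ be the smallest $r(\theta^*)$ and $T$ the largest frequency bound. Suppose that a pilot estimate is within $r_0/4$ of the truth. Then some center is within $3r(\theta^*)/4$ of the pilot, and any such center is within $r(\theta^*)$ of the truth.

Let $\Phi_\Psi(\cdot\mid x)$ be the distribution function of (1). On the first half of the sample, let $\tilde\Psi\in K$ minimize

$$\sup_{s,s'}\Big|\mathbb P_n\big[1\{x\le s\}\big(1\{y\le s'\}-\Phi_\Psi(s'\mid x)\big)\big]\Big|.$$

This is a minimum distance estimator in the sense of [16]. The functions involved are bounded, and are built by a fixed number of sums and products from VC-subgraph classes. Their empirical means are therefore uniformly within $O_p(n^{-1/2})$ of their expectations, uniformly in the sampling law [19, Theorem 2.14.1]. Contamination changes each expectation by at most $\varepsilon$. By Lemma 2,

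$$d(\tilde\Psi,\Psi^0)\le C\varepsilon+O_p(n^{-1/2}).$$

Label the truth to match the pilot. For small $\varepsilon_0$, the pilot selects a valid center with probability tending to one.

Take $\tilde a_j(t)=\tilde\pi_j/(1+\tilde b_j^2t^2)$. For $|t|\le T$,

$$|a_j-\tilde a_j|\le2\varepsilon+Cd(\tilde\Psi,\Psi^0)=O_p(\bar\varepsilon),\qquad a_j\ge\pi_j\big[(1+b_j^2T^2)^{-1}-2\varepsilon_0\big].$$

The last bound is uniformly positive for small $\varepsilon_0$. Apply Lemma 4 to the second half of the sample, conditionally on the first.

*Upper bound in 2).* Let $B$ be the unit ball. Setting the intercepts in $K$ to zero gives a compact set of affinely independent configurations, by A3. Cover it as above. The resulting $r_0$ and $T$, and the constant $c_0$ of Lemma 1, do not depend on the covariate density. Choose $\gamma>0$ so that $2\gamma/c_0$ is less than $r_0/4$ and less than half the smallest distance between two slopes in a member of $K$. Let $\pi_*$ be the smallest weight on $K$.

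Replace $(x,y)$ by $(x/R,y/R)$. The slopes are unchanged, while the intercepts and errors are divided by $R$. Fix $R$ so large that the cover contains all the rescaled coefficients and, by the moment bound, the rescaled errors satisfy

$$H_j(|\xi|>\gamma\mid x)\le\pi_*/4,\qquad a_j(t,x)\ge\pi_*/2\quad(|t|\le T).$$

By A1 and A3, the rescaled covariate density is bounded above and away from zero on $B$.

On the first half of the sample, let $\tilde\theta$ minimize the empirical version of

$$\max_l P\{\min_j|y-z^{T}\theta_j|>\gamma\mid x\in B_l\}.$$

This criterion is at most $\pi_*/4$ at the truth. The sets involved form a VC class, so it is at most $\pi_*/2$ at $\tilde\theta$ with probability tending uniformly to one.

Given $x\in B_l$, the event $\{Z=i,\ |\xi|\le\gamma\}$ has probability at least $3\pi_*/4$. Hence every $B_l$ contains a point where $\min_j|z^{T}(\theta_i^0-\tilde\theta_j)|\le2\gamma$. Lemma 1, applied to the vectors $\theta_i^0-\tilde\theta_j$, gives $\min_j|\theta_i^0-\tilde\theta_j|\le2\gamma/c_0$ for every $i$. By the choice of $\gamma$, this matches the components one to one, with error below $r_0/4$.

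Now apply Lemma 4 to the second half, with $\tilde a_j=0$ and $\varepsilon=L=1$. Undoing the fixed rescaling gives the rate $n^{-1/g}$. ∎

The simulation design of [3] has Gaussian covariates and two distinct slope vectors. Part 2) thus supplies one estimator that is $\sqrt n$-consistent under all four of its error laws, and also under Cauchy errors.

## 4. Variable Selection and the Number of Components

We first determine how large a coefficient must be for its selection to survive symmetric errors. Recovering the zero pattern recovers both the active groups and the active variables within them.

**Corollary 1.** *Take either class in Theorem 3, under the conditions stated there, and let $r_n$ be its rate. Restrict it to mixtures whose nonzero slope coefficients have absolute value at least $s_n>0$.*

*1) If $s_n/r_n\to\infty$, thresholding the estimator of Theorem 3 at $s_n/2$ recovers the zero pattern up to relabeling, with probability tending uniformly to one.*

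*2) If $s_n=O(r_n)$ and some interior point of $K$ has a zero slope coefficient, no procedure does so.*

*Proof.* Part 1) follows directly from Theorem 3. For 2), take an interior point with $\beta^0_{1m}=0$, and let $e_m$ be the corresponding coordinate vector. Use the two laws from the lower bound of Theorem 3, with $v_1=\pi_2e_m$, $v_2=-\pi_1e_m$, all other $v_j=0$, and $\eta=Lr_n$.

For a large fixed $L$ and all large $n$, both laws lie in the restricted class. They have different numbers of nonzero coefficients. By (10), the divergence between their $n$-fold products stays bounded, so no test separates them consistently. ∎

When $g\ge p+3$, affine independence is impossible. For typical coefficients there are then no exactly resonant covariate values, and with bounded covariates identification fails.

**Theorem 4.** *Let $x$ be bounded, let $g\ge p+3$, and fix the weights, the scales and $\varepsilon\in(0,1]$. For Lebesgue almost every $\theta$ there is $\eta_0>0$ with the following property. Whenever $\sum_j\pi_jv_j=0$ and $\|v\|\le\eta_0$, there are symmetric mixtures with coefficients $\theta$ and $\theta+v$, and error densities at least $(1-\varepsilon)\varphi_{b_j}$, that give the same law of $(x,y)$.*

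*Proof.* Put $D_j=\theta_j-\theta_1$. For almost every $\theta$, the vectors $D_2,\dots,D_{p+2}$ form a basis, and we can write $D_{p+3}=\sum_{j=2}^{p+2}\gamma_jD_j$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\theta$ there is also $c>0$ such that

$$\Big|k_{p+3}-\sum_{j=2}^{p+2}\gamma_jk_j\Big|\ge c\,\big(\max_j|k_j|\big)^{-p-2}\tag{18}$$

for all nonzero integer vectors $(k_2,\dots,k_{p+3})$.

Use the notation of Lemma 3 with $\mu_j=z^{T}D_j$. Both $\Delta$ and $\max_{j\le p+2}|\mu_j|$ are bounded above and away from zero, uniformly in $x$. Let $k_j$ be an integer nearest to $q\mu_j/\Delta$. Then $|k_j|\le q$ and $|k_j-q\mu_j/\Delta|\le\delta_q/2$. If $k_2,\dots,k_{p+3}$ all vanish, then $\delta_q\ge c$. Otherwise (18) applies, and its left side is at most $C\delta_q$. Thus $\delta_q\ge cq^{-p-2}$ for all $q$ and $x$.

Choose units in which $\max_jb_j=1$. Convolve the densities (11) with a smooth even probability density of small support. Their logarithms are Lipschitz, so the resulting densities $\bar h_j$ can be made to satisfy

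$$\bar h_j\ge(1-\varepsilon/2)h_j\ge(1-\varepsilon)\varphi_{b_j}+(\varepsilon/4)\varphi_1.$$

All their derivatives are $O(e^{-|s|})$. With the origin at $z^{T}\theta_1$, apply Lemma 3 to

$$u(y)=\sum_j\pi_j\big[\bar h_j(y-z^{T}(\theta_j+v_j))-\bar h_j(y-z^{T}\theta_j)\big].$$

Here $A\le C\|v\|$, and repeated integration by parts gives $|c_q|\le C\|v\|q^{-p-4}$. We can therefore let $J$ contain every $q\ge1$. This gives $S\le C\|v\|$ and $\rho=0$.

For small $\|v\|$, (8) yields $|w_j|/\pi_j\le(\varepsilon/4)\varphi_1$. The mixture with coefficients $\theta$ and errors $\bar h_j+w_j/\pi_j$ then equals the mixture with coefficients $\theta+v$ and errors $\bar h_j$. ∎

## 5. Conclusion

For affinely independent coefficients and the designs considered here, small symmetric contamination leaves the optimal rate unchanged with two components. With $g\ge3$ components, any small fixed amount slows it to $n^{-1/g}$, and the signal needed for variable selection grows accordingly. The penalized Laplace likelihood can fail to be consistent even with two components. The optimal rate is attained by oscillating estimating functions, used where the regression functions nearly lie on a lattice.

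The results have two limitations. First, the least favorable errors depend on the covariates and may vary rapidly with them. Our negative results therefore do not cover errors that are independent of the covariates, such as those simulated in [3]. Second, the resonance estimator searches a grid whose size is exponential in $gp$. The optimal rate under smooth dependence on the covariates, and a practical algorithm for large $p$, remain open.
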